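\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathcal{P}(\Omega)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\kl}{\operatorname{KL}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}

\title{\LARGE Optimal Mean-Square Gain and Lag Estimates for\\ Optimal Transport Tracking of Nondegenerate Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

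\begin{abstract}
  In this paper, we strengthen the input-to-state stability theorem of
  Pascual, Huang and Mart\'inez for swarms driven by a regularized
  Kantorovich potential. For a penalty weight $1/\epsilon$ and a
  velocity mismatch $\delta$, that theorem gives a $1$-Wasserstein
  error of order $\delta^2+\sqrt{\epsilon}\,\delta$, a decay rate that
  stays bounded as $\epsilon\to0$, and a lag bound that does not
  vanish. We prove a general estimate that contains it, and apply it to
  the $L^2$ and $\kl$ penalties, for small $\epsilon$ and targets that
  are bounded below (and satisfy a Poincar\'e inequality in the $\kl$
  case). In dimension $d$, the asymptotic root-mean-square error is at
  most of order $\epsilon\delta+\delta^{2+2/d}$, which is optimal for
  every such static target. After a bounded delay, the transient decays
  at a rate of order $1/\epsilon$. We also show that a regular target
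  motion that requires a speed below one is tracked with a lag
  $O(\epsilon)$, whose leading coefficient we compute. This holds for
  initial errors below a radius independent of $\epsilon$, and for all
  initial errors if the motion is slow enough. Above speed one, the
  error cannot vanish uniformly. All the estimates are a priori bounds
  for solutions that have a density.
\end{abstract}

\section{Introduction}

A large swarm that follows a moving density is subject to model errors
and external disturbances, and often does not know where the target is
heading. Some tracking error is then unavoidable. To tune a controller,
one needs to know how this error scales with the disturbances and with
the design parameters, and which part of it can be removed by feedback
alone. We study these questions for a controller based on Optimal
Transport (OT).

The robustness of density flows can be expressed through the
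distributional input-to-state stability (dISS) of~\cite{PM}, or through
the incremental estimates of~\cite{KIC}. Both are formulated in the
$2$-Wasserstein metric. For time-varying targets, recent designs reduce
the lag by means of a feedforward term~\cite{LM,LDS}, which requires
information on the motion of the target.

The closest work to ours is that of Pascual, Huang and
Mart\'inez~\cite{PHM}. Their controller uses only the current target,
and moves the swarm along the negative gradient of a $1$-Lipschitz
potential that solves an OT problem with a terminal penalty of weight
$1/\epsilon$. For a static target and a divergence penalty, the
unperturbed closed loop is the Lipschitz-regularized gradient flow
of~\cite{Gu}, built on the divergences of~\cite{Birrell}. The main
theorem of~\cite{PHM} proves dISS in the metric $W_1$ with respect to
the mismatch between the disturbance and the target velocity $v^*$. For
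a mismatch of size $\delta$ on a domain of diameter $D$, it gives an
error of order $\delta^2+\sqrt\epsilon\,\delta$ and a decay rate of at
most $1/(2D)$. In particular, its bound on the lag is at least
$D\|v^*\|_\infty^2$, however small $\epsilon$ is.

Our analysis builds on the Lyapunov computation of~\cite{PHM}, and
borrows three further ideas. The first is to measure the energy
relative to a smooth reference, as in the relative entropy
method~\cite{Dafermos}. Our reference plays the role of the equivalent
control in boundary-layer sliding mode design~\cite{SS}, and of the
counterdiabatic potential of driven diffusions~\cite{PJ}, whose lag is
also predicted by a Poisson equation~\cite{HH}. The second is that a
lower bound on a density limits the largest displacement of an optimal
coupling~\cite{BJR,JR}. These works bound the displacement by the
transport cost, whereas we bound it by the dissipation. The third is
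that superlinear dissipation inequalities lead to finite settling
times~\cite{BB}.

In this work, we prove a stability theorem for general penalties that
has the one in~\cite{PHM} as a particular case
(Theorem~\ref{th:main}). We then apply it to the $L^2$ and $\kl$
penalties, for small $\epsilon$ and targets that are bounded below,
with a Poincar\'e inequality in the $\kl$ case. The root-mean-square
gain turns out to be of order $\epsilon\delta+\delta^{2+2/d}$, with a
matching lower bound for each static target, and the decay rate is of
order $1/\epsilon$ after a bounded delay (Theorem~\ref{th:gain},
Proposition~\ref{prop:lower}). Next, we consider regular target motions
and drifts that can be compensated at a speed below one. Their effect
is only $O(\epsilon)$, provided that the initial error is below a
radius independent of $\epsilon$, or that the data satisfy an explicit
slowness condition. The speed threshold cannot be raised
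(Theorem~\ref{th:lag}). Along the way, we replace the logarithmic
Sobolev inequality that~\cite{PHM} requires for $\kl$ by a Poincar\'e
inequality, and its lower bound on the swarm density for $L^2$ by
conditions on the target alone. As in~\cite{PHM}, we estimate solutions
that have a density, and do not address their existence.

\section{Notation}
Throughout, $\Omega\subset\real^d$ is compact and convex, with nonempty
interior, diameter $D$ and volume $|\Omega|$, and $\P$ is the set of
probability measures on it. Absolutely continuous measures are
identified with their densities, and $P_\#\mu$ is the pushforward of
$\mu$ by $P$. Integrals without a domain are taken over $\Omega$ or
$\Omega^2$, and $\|\cdot\|_{L^p}$ refers to the Lebesgue measure. We
write $\Lip(f)$ for the Lipschitz constant in the space variable,
$\Var_\mu$ and $\Cov_\mu$ for the variance and covariance under $\mu$,
and $s_+:=\max\{s,0\}$. The set
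\begin{equation*}
  K:=\Big\{f:\Omega\to\real \;\Big|\; \Lip(f)\le1,\ \int f\diff x=0\Big\}
\end{equation*}
is convex and compact in the uniform norm, and its elements satisfy
$\|f\|_\infty\le\max f-\min f\le D$. Finally, $\mathcal K_\infty$ is the
class of increasing homeomorphisms of $[0,\infty)$.

\section{Preliminaries}
Here, we collect the standard facts that we need; see~\cite{FS} for
background. By Kantorovich duality,
\begin{equation*}
  W_1(\mu,\sigma):=\min_\gamma\int|x-y|\diff\gamma
  =\max_{f\in K}\int f\diff(\mu-\sigma),
\end{equation*}
where $\gamma$ ranges over the couplings of $\mu$ and $\sigma$. A
maximizer is a \emph{Kantorovich potential} from $\mu$ to $\sigma$.
Duality also gives $W_1(\mu,\sigma)\le\frac D2\|\mu-\sigma\|_{L^1}$.

\begin{lemma}[Transport Rays]\label{le:rays}
  Let $\mu,\sigma$ be absolutely continuous, $\phi$ a Kantorovich
  potential, and $\gamma$ an optimal coupling. Then, for
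  $\gamma$-a.e.~$(x,y)$,
  \begin{equation*}
    \phi(x)-\phi(y)=|x-y|,\qquad\nabla\phi(x)=\nabla\phi(y),
  \end{equation*}
  and $|\nabla\phi(y)|=1$ if $x\ne y$.
\end{lemma}
\begin{proof}
  The function $|x-y|-\phi(x)+\phi(y)$ is nonnegative and has zero
  $\gamma$-integral. By Rademacher's theorem, $\phi$ is differentiable
  at $x$ and at $y$ for $\gamma$-a.e.~pair. If $x\neq y$, then $\phi$
  has slope one on the segment between them, so both gradients equal
  $(x-y)/|x-y|$.
\end{proof}

\begin{definition}[Continuity Equation]
  A curve of probability densities $\mu_t$ has \emph{velocity} $u$,
  with no flux through the boundary, if
  $\mu u\in L^1([0,T]\times\Omega)$ for all $T$ and
  \begin{equation}\label{eq:weak}
    \int f\diff(\mu_t-\mu_s)=\int_s^t\!\!\int\nabla f\cdot u_\tau\diff\mu_\tau\diff\tau
  \end{equation}
  for all $0\le s\le t$ and $f\in C^1(\real^d)$.\oprocend
\end{definition}
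By mollification and dominated convergence, \eqref{eq:weak} extends to
Lipschitz $f$. Almost every $t$ is a Lebesgue point of the $L^1$-valued
map $t\mapsto\mu_tu_t$. At such a time, \eqref{eq:weak} can be
differentiated for all Lipschitz $f$ at once.

We say that $\mu$ satisfies a \emph{Poincar\'e inequality} with
constant $\lambda>0$ if $\lambda\Var_\mu(f)\le\int|\nabla f|^2\diff\mu$
for all Lipschitz $f$. This is implied by a logarithmic Sobolev
inequality~\cite{BGL}. Since $\Omega$ is convex, it holds
that~\cite{PW,Beb}
\begin{equation}\label{eq:pw}
  \|f\|_{L^2}\le\tfrac D\pi\|\nabla f\|_{L^2}\quad\text{if }\textstyle\int f\diff x=0.
\end{equation}
Hence, a density with values in $[m,m']$, $m>0$, satisfies a Poincar\'e
inequality with $\lambda=\pi^2m/(m'D^2)$. We also use Pinsker's
inequality, $\|\mu-\sigma\|_{L^1}^2\le2\kl(\mu\,\|\,\sigma)$,
see~\cite{Tsy}.

\section{Problem formulation}
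Let $\rho^*_t$ be a target density with velocity $v^*$, and let
$\F(\sigma;\rho^*)\ge0$ be a penalty with $\F(\rho^*;\rho^*)=0$. The
two main examples are
\begin{equation*}
  \F_{L^2}=\tfrac1{2\epsilon}\|\sigma-\rho^*\|_{L^2}^2,\qquad
  \F_{\kl}=\tfrac1\epsilon\kl(\sigma\,\|\,\rho^*).
\end{equation*}
Given the swarm density $\rho_t$, define for $f\in K$:
\begin{align}
  H_t(f)&:=\sup_{\sigma\in\P}\Big\{\int f\diff\sigma-\F(\sigma;\rho^*_t)\Big\},\label{eq:H}\\
  J_t(f)&:=\int f\diff\rho_t-H_t(f),\qquad V_t:=\max_{f\in K}J_t(f).\nonumber
\end{align}
The closed loop of~\cite{PHM}, under a disturbance $v$, is
\begin{equation}\label{eq:loop}
  \partial_t\rho=-\nabla\cdot\big(\rho\,(v-\nabla\phi)\big),\quad
  \phi_t\in\operatorname*{arg\,max}_K J_t.
\end{equation}
A \emph{solution} is a curve of densities with velocity $v-\nabla\phi$,
for a jointly Borel choice of $\phi$. Let $\sigma_t$ attain
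$H_t(\phi_t)$, let $\gamma_t$ be an optimal coupling of $\rho_t$ and
$\sigma_t$, and define the mismatch
\begin{equation*}
  \Delta_t:=\int|v_t(x)-v_t^*(y)|^2\diff\gamma_t(x,y).
\end{equation*}
Under assumptions recalled in Remark~\ref{re:source}, which involve
constants $r>0$, $0\le\nu<r/2$ and a function
$\theta\in\mathcal K_\infty$, the theorem in~\cite[Sec.~VI]{PHM} gives
\begin{equation}\label{eq:source}
\begin{aligned}
  &W_1(\rho_t,\rho_t^*)\le y_t+\theta(y_t),\\
  &y_t:=e^{-c_0t}W_1(\rho_0,\rho_0^*)+\frac12\int_0^te^{-c_0(t-\tau)}\Delta_\tau\diff\tau,
\end{aligned}
\end{equation}
with $c_0=(\frac12-\frac\nu r)/(D+\frac1r)$. For both penalties,
$\theta(s)$ is a multiple of $\sqrt{\epsilon s}$.

Our first goal is to find the correct dependence of the gain and of the
rate on $\epsilon$ and on $\sup_t\Delta_t$. Our second goal is to
determine when the error vanishes with $\epsilon$, even though the
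mismatch does not.

\section{Reference Potentials and Transport Rays}
In this section, we construct the Lyapunov functional, compute its
derivative, and bound the distance over which $\gamma_t$ moves mass.

\subsection{A relative Lyapunov functional}
The next definition makes explicit the differentiability
that~\cite{PHM} uses through Danskin's theorem. We verify it for both
penalties in Section~\ref{sec:stab}, and assume it in this section.

\begin{definition}[Regular Penalty]
  The penalty is \emph{regular} along $\rho^*$ if the following holds.
  First, for all $t$ and $f\in K$, the supremum in~\eqref{eq:H} is
  attained at a unique $\sigma^f_t$, which is absolutely continuous and
  $W_1$-continuous in $(t,f)$. Second, the maps $t\mapsto H_t(f)$ are
  locally absolutely continuous. Third, outside a null set of times
  that is common to all $f\in K$, the derivatives $\dot H_t(f)$ exist
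  and have a common locally integrable bound, and $v^*_t$ is
  $\sigma_t^f$-integrable.\oprocend
\end{definition}

Note that $\sigma^0_t=\rho_t^*$ and $H_t(0)=0$. Using each maximizer as
a competitor for the other one, we get, for $f,f'\in K$:
\begin{equation}\label{eq:sub}
\begin{aligned}
  \int(f'-f)\diff\sigma_t^f&\le H_t(f')-H_t(f)\\
  &\le\int(f'-f)\diff\sigma_t^{f'}.
\end{aligned}
\end{equation}
The following duality is essentially that of~\cite{PHM,Birrell}.

\begin{lemma}\label{le:dual}
  A function $f\in K$ maximizes $J_t$ if and only if it is a
  Kantorovich potential from $\rho_t$ to $\sigma_t^f$. In that case,
  \begin{equation}\label{eq:V}
    W_1(\rho_t,\sigma_t^f)\le V_t\le W_1(\rho_t,\rho_t^*).
  \end{equation}
\end{lemma}
\begin{proof}
  Let $f$ be a maximizer, $f'\in K$, and $f_s:=f+s(f'-f)$ for
  $s\in(0,1]$. From $J_t(f_s)\le J_t(f)$ and~\eqref{eq:sub}, we obtain
  $\int(f'-f)\diff(\rho_t-\sigma_t^{f_s})\le0$. Letting $s\to0$ shows
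  that $f$ is a Kantorovich potential. Conversely, if $f$ is one, then
  $J_t(f')-J_t(f)\le\int(f'-f)\diff(\rho_t-\sigma_t^f)\le0$. Finally,
  \eqref{eq:V} follows from
  $\int f\diff\rho_t^*\le H_t(f)\le\int f\diff\sigma_t^f$.
\end{proof}

A swarm that follows a moving target has to use a nonzero potential. We
therefore compare $\phi_t$ with a reference, which enters only the
analysis and is not known to the agents.

\begin{definition}[Reference Potential]
  A \emph{reference potential} with margin $\kappa\in(0,1]$ is a
  function $h\in C^1([0,\infty)\times\Omega)$ such that $h_t\in K$ and
  $|\nabla h|\le1-\kappa$.\oprocend
\end{definition}

Given $h$, set $g_t:=\phi_t-h_t$, $\hat\sigma_t:=\sigma_t^{h_t}$, and
\begin{align*}
  E_t&:=J_t(\phi_t)-J_t(h_t),\qquad I_t:=\int|\nabla g_t|^2\diff\sigma_t,\\
  B_t&:=H_t(h_t)-H_t(\phi_t)+\int g_t\diff\sigma_t,\\
  R_t&:=\int\nabla g_t\cdot v_t^*\diff\sigma_t-\dot H_t(\phi_t)+\dot H_t(h_t)\\
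  &\qquad-\int\partial_th_t\diff(\sigma_t-\hat\sigma_t).
\end{align*}
Here, $E_t$ is the Lyapunov functional and $I_t$ is its dissipation. We
have $B_t\ge0$ by~\eqref{eq:sub}, and
$E_t=\int g_t\diff(\rho_t-\sigma_t)+B_t$. Thus, Lemma~\ref{le:dual} and
$\Lip(h_t)\le1-\kappa$ give
\begin{equation}\label{eq:E}
  \kappa W_1(\rho_t,\sigma_t)\le E_t-B_t\le(2-\kappa)W_1(\rho_t,\sigma_t).
\end{equation}

The input is the part of the mismatch that $h$ does not account for.
Fix $L_0\ge0$, and define
\begin{equation}\label{eq:input}
\begin{aligned}
  \xi_t(x,y)&:=v_t(x)-v_t^*(y)-\nabla h_t(y),\\
  \delta_t&:=\Big(\int\big(|\xi_t|-L_0|x-y|\big)_+^2\diff\gamma_t\Big)^{1/2},\\
  L&:=2L_0+\sup_t\big\{\Lip(\partial_th_t)\\
  &\qquad\quad+(1+\|v_t\|_\infty)\Lip(\nabla h_t)\big\},
\end{aligned}
\end{equation}
with the convention $\infty\cdot0=0$. The choice $h=0$, $L_0=0$ gives
$\kappa=1$, $L=0$, $\delta_t^2=\Delta_t$, $E_t=V_t$ and
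$\hat\sigma_t=\rho_t^*$.

\begin{proposition}\label{prop:der}
  Let $L<\infty$. Along any solution of~\eqref{eq:loop}, $E_t$ is
  locally absolutely continuous and, for a.e.~$t$,
  \begin{equation}\label{eq:der}
    \dot E_t\le-I_t+\delta_t\sqrt{I_t}+L\,W_1(\rho_t,\sigma_t)+R_t.
  \end{equation}
\end{proposition}
\begin{proof}
  We start with an envelope argument as in~\cite{MS}.
  By~\eqref{eq:weak} and regularity, the maps $t\mapsto J_t(f)$ are
  locally absolutely continuous. Outside a common null set, their
  derivatives are
  \begin{equation*}
    \dot J_t(f)=\int\nabla f\cdot(v_t-\nabla\phi_t)\diff\rho_t-\dot H_t(f),
  \end{equation*}
  and these have a common locally integrable bound. Hence, their
  maximum $V_t$ is locally absolutely continuous. The function
  $s\mapsto V_s-J_s(\phi_t)$ is minimal at $s=t$, so
  $\dot V_t=\dot J_t(\phi_t)$ for a.e.~$t$.

  Since $|J_s(f)-J_s(f')|\le2\|f-f'\|_\infty$, the map
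  $t\mapsto J_t(h_t)$ is locally absolutely continuous too.
  By~\eqref{eq:sub} and the continuity of $\rho_s$ and $\sigma_s^f$,
  \begin{equation*}
    \lim_{s\to t}\frac{J_s(h_s)-J_s(h_t)}{s-t}=\int\partial_th_t\diff(\rho_t-\hat\sigma_t).
  \end{equation*}
  Therefore, $\dot E_t$ equals $\dot J_t(\phi_t)-\dot J_t(h_t)$ minus
  this limit. Omitting $t$, this reads
  \begin{equation*}
  \begin{aligned}
    \dot E-R={}&\int\nabla g\cdot(v-\nabla\phi)\diff\rho-\int\nabla g\cdot v^*\diff\sigma\\
    &-\int\partial_th\diff(\rho-\sigma).
  \end{aligned}
  \end{equation*}
  Following~\cite{PHM}, we write the right-hand side as an integral
  against $\gamma$, and use $\nabla\phi(x)=\nabla\phi(y)$ from
  Lemmas~\ref{le:rays} and~\ref{le:dual}. The integrand becomes
  \begin{equation*}
  \begin{aligned}
    &\nabla g(y)\cdot\big(\xi(x,y)-\nabla g(y)\big)-\big(\partial_th(x)-\partial_th(y)\big)\\
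    &\qquad-\big(\nabla h(x)-\nabla h(y)\big)\cdot\big(v(x)-\nabla\phi(x)\big).
  \end{aligned}
  \end{equation*}
  As $|\nabla g|\le2$ and $|\nabla\phi|\le1$, it is at most
  \begin{equation*}
    -|\nabla g(y)|^2+|\nabla g(y)|\big(|\xi|-L_0|x-y|\big)_++L|x-y|.
  \end{equation*}
  Integration and the Cauchy--Schwarz inequality give~\eqref{eq:der}.
\end{proof}

\subsection{Length of the transport rays}
We call a continuous nondecreasing function
$\ell:[0,\infty)\to[0,D]$ a \emph{ray bound} if, for all $t$,
$|x-y|\le\ell(I_t)$ for $\gamma_t$-a.e.~$(x,y)$. The constant
$\ell\equiv D$ is always one, and it is the bound used in~\cite{PHM}.
The next result shows that a small dissipation forces the rays to be
short.

\begin{lemma}\label{le:length}
  If $\sigma_t\ge m/2>0$ for all $t$, a ray bound is
  \begin{equation*}
    \ell(s)=\min\Big\{D,\frac{C_0s^{1/d}}{\kappa^{3}}\Big\},\quad
    C_0:=8D\Big(\frac8{m|\Omega|}\Big)^{1/d}.
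  \end{equation*}
\end{lemma}
\begin{proof}
  Let $\phi(x)-\phi(y)=|x-y|=:l>0$, so that $g(x)-g(y)\ge\kappa l$. Put
  $\tau:=\kappa l/(8D)<1$ and $x_s:=y+s(x-y)$. For $z\in\Omega$,
  consider the segment $s\mapsto(1-\tau)x_s+\tau z$, $s\in[0,1]$. It
  lies in $\Omega$, has length at most $l$, and its endpoints are within
  $\tau D$ of $y$ and $x$. Since $\Lip(g)\le2$, the increment of $g$
  along it is at least $\kappa l-4\tau D=\kappa l/2$. By Fubini's
  theorem, for a.e.~$z$ the function $g$ is differentiable at almost
  every point of the segment. For those $z$,
  \begin{equation*}
    \int_0^1\big|\nabla g\big((1-\tau)x_s+\tau z\big)\big|^2\diff s\ge\frac{\kappa^2}4.
  \end{equation*}
  We integrate over $z\in\Omega$ and change variables for each $s$:
  \begin{equation*}
    \frac{\kappa^2|\Omega|}4\le\tau^{-d}\int|\nabla g|^2\diff x\le\frac{2I}{m\tau^d}.
  \end{equation*}
  Thus, $l\le C_0\kappa^{-1-2/d}I^{1/d}\le C_0\kappa^{-3}I^{1/d}$.
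\end{proof}

\section{Improved Stability to Bounded Mismatch}\label{sec:stab}
We first state the stability theorem for a general penalty. We then
check its assumptions for $L^2$ and $\kl$, and derive the optimal gain.

\begin{theorem}\label{th:main}
  Consider a solution of~\eqref{eq:loop}, a reference potential with
  margin $\kappa$, a ray bound $\ell$, and $\delta_t$, $L<\infty$ as
  in~\eqref{eq:input}. Assume that, for some $r>0$, $a\in[0,1)$,
  $b\ge0$ and $\theta\in\mathcal K_\infty$:\\
  \textbf{(A1)} the penalty is regular along $\rho^*$;\\
  \textbf{(A2)} $B_t\le I_t/r$ for all $t$;\\
  \textbf{(A3)} $W_1(\sigma_t,\hat\sigma_t)\le\theta(B_t)$ for all $t$;\\
  \textbf{(A4)} $R_t\le aI_t+b\sqrt{I_t}$ for a.e.~$t$.\\
  Suppose that $p\in[0,1-a)$, $s_*\in(0,\infty]$ and
  $\Phi\in\mathcal K_\infty$ satisfy
  \begin{align}
    L\,\ell(s)&\le p\kappa^2&&\text{for }0\le s<s_*,\label{eq:p}\\
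    \Phi(s)&\ge s\Big(\frac{2-\kappa}{\kappa^2}\ell(s)+\frac1r\Big)&&\text{for }s\ge0.\nonumber
  \end{align}
  Let $q:=1-a-p$ and $E_*:=p\kappa s_*/L$, with $E_*:=\infty$ if $L=0$
  or $s_*=\infty$. Then, for a.e.~$t$ such that $E_t\le E_*$,
  \begin{equation}\label{eq:diss}
    E_t\le\Phi(I_t),\qquad\dot E_t\le-qI_t+(\delta_t+b)\sqrt{I_t}.
  \end{equation}
  Assume further that $\delta_t+b\le\delta$ for a.e.~$t$, and that both
  $E_0$ and $\bar E:=\Phi(4\delta^2/q^2)$ are smaller than $E_*$. Let
  $\beta$ solve $\dot\beta=-\frac q2\Phi^{-1}(\beta)$, $\beta(0)=E_0$,
  and let $z_t:=\max\{\beta(t),\bar E\}$. Then, for all $t\ge0$ and
  $T>0$,
  \begin{align}
    W_1(\rho_t,\hat\sigma_t)&\le\frac{z_t}\kappa+\theta\big(\min\{z_t,I_t/r\}\big),\label{eq:iss}\\
    \frac1T\int_t^{t+T}I_\tau\diff\tau&\le\frac{2z_t}{qT}+\frac{\delta^2}{q^2}.\label{eq:avg}
  \end{align}
\end{theorem}

\begin{proof}
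  By Lemma~\ref{le:rays}, $|\nabla g(y)|\ge\kappa$ for
  $\gamma$-a.e.~pair with $x\ne y$. Hence,
  $\gamma(\{x\ne y\})\le I/\kappa^2$, and
  \begin{equation}\label{eq:super}
    W_1(\rho,\sigma)\le\ell(I)\,I/\kappa^2.
  \end{equation}
  Together with~\eqref{eq:E} and \textbf{(A2)}, this gives
  $E\le\Phi(I)$.

  Next, we claim that $L\,W_1(\rho,\sigma)\le pI$ whenever $E\le E_*$.
  This is clear if $L=0$, and follows from~\eqref{eq:p}
  and~\eqref{eq:super} if $I<s_*$. In the remaining case, \eqref{eq:E}
  gives
  \begin{equation*}
    L\,W_1(\rho,\sigma)\le LE_*/\kappa=ps_*\le pI.
  \end{equation*}
  Inserting the claim and \textbf{(A4)} in~\eqref{eq:der}
  proves~\eqref{eq:diss}.

  If $\bar E\le E\le E_*$, then $I\ge\Phi^{-1}(E)\ge4\delta^2/q^2$, so
  that $\delta\sqrt I\le qI/2$ and
  \begin{equation}\label{eq:decay}
    \dot E\le-\tfrac q2\,\Phi^{-1}(E).
  \end{equation}
  In particular, $E$ cannot increase through the interval between
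  $\max\{E_0,\bar E\}$ and $E_*$, so it stays below $E_*$. Suppose that
  $E_{t_1}>z_{t_1}$, and let $t_0<t_1$ be the last earlier time at which
  $E=z$. On $(t_0,t_1)$ we have $E>\bar E$ and $E>\beta$, and
  \eqref{eq:decay} gives $\dot E\le\dot\beta\le\dot z$ a.e. This is a
  contradiction, and thus $E_t\le z_t$ for all $t$.

  By~\eqref{eq:E} and \textbf{(A2)}, we now have
  $W_1(\rho,\sigma)\le z/\kappa$ and $B\le\min\{z,I/r\}$. The triangle
  inequality and \textbf{(A3)} give~\eqref{eq:iss}. Finally, Young's
  inequality in~\eqref{eq:diss} yields
  $\dot E\le-\frac q2I+\frac{\delta^2}{2q}$. Integrating over $[t,t+T]$
  and using $E_{t+T}\ge0$ gives~\eqref{eq:avg}.
\end{proof}

\begin{remark}[Relation to the earlier bound]\label{re:source}
  Take $h=0$, $L_0=0$, $p=0$ and $\ell\equiv D$. Then
  $B_t=\F(\sigma_t;\rho_t^*)$, and \textbf{(A2)}, \textbf{(A3)} are the
  assumptions with the same labels in~\cite{PHM}. With the
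  differentiation rules used there, $R_t$ is their remainder term. They
  require $|R_t|\le\nu B_t$ with $\nu<r/2$, which implies \textbf{(A4)}
  with $a=\nu/r$ and $b=0$. Using $\Phi(s)=(D+\frac1r)s$ and
  $\sqrt{\Delta I}\le\frac12(\Delta+I)$ in~\eqref{eq:diss}, we get
  $\dot V\le-c_0V+\frac12\Delta$, and hence~\eqref{eq:source}. In this
  case, Theorem~\ref{th:main} still gives dISS on the larger range
  $\nu<r$.\oprocend
\end{remark}

The next two lemmas verify the assumptions from conditions on the
target and on the reference only.

\begin{lemma}\label{le:l2}
  Let $\F=\F_{L^2}$. Assume that $\rho_t^*\ge m>0$,
  $\epsilon(1+\|v^*\|_\infty)\le m/(2D)$, and
  $\|v^*\|_\infty\|h_t\|_{L^2}+\frac D\pi\|\partial_th_t\|_{L^2}\le M$,
  for all $t$. Then, \textbf{(A1)}--\textbf{(A4)} hold with
  $\theta(s)=D\sqrt{\epsilon|\Omega|s/2}$ and
  \begin{equation*}
    r=\frac{\pi^2m}{\epsilon D^2},\quad
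    a=\frac{2\epsilon D\|v^*\|_\infty}{\pi m}\le\frac1\pi,\quad
    b=\epsilon M\sqrt{\frac2m}.
  \end{equation*}
\end{lemma}
\begin{proof}
  For $f\in K$, the function $\rho^*_t+\epsilon f\ge m/2$ is a
  probability density. Completing the square in~\eqref{eq:H} shows that
  it equals $\sigma_t^f$, and that
  $H_t(f)=\int f\diff\rho_t^*+\frac\epsilon2\|f\|_{L^2}^2$. Thus,
  \eqref{eq:weak} gives \textbf{(A1)}, with
  $\dot H_t(f)=\int\nabla f\cdot v^*_t\diff\rho_t^*$.

  It follows that $B=\frac\epsilon2\|g\|_{L^2}^2$ and
  $\|\nabla g\|_{L^2}^2\le2I/m$, so \textbf{(A2)} is a consequence
  of~\eqref{eq:pw}. For \textbf{(A3)}, we use
  $\|\sigma-\hat\sigma\|_{L^1}=\epsilon\|g\|_{L^1}\le\sqrt{2\epsilon|\Omega|B}$.
  For \textbf{(A4)}, we apply~\eqref{eq:pw} once more:
  \begin{equation*}
  \begin{aligned}
    R&=\epsilon\int(g+h)\,\nabla g\cdot v^*\diff x-\epsilon\int g\,\partial_th\diff x\\
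    &\le\epsilon\tfrac D\pi\|v^*\|_\infty\|\nabla g\|_{L^2}^2+\epsilon M\|\nabla g\|_{L^2}.
  \end{aligned}
  \end{equation*}
  The right-hand side is at most $aI+b\sqrt I$.
\end{proof}

\begin{lemma}\label{le:kl}
  Let $\F=\F_{\kl}$. Assume that every $\rho_t^*$ satisfies a
  Poincar\'e inequality with constant $\lambda$, and that
  $|\partial_th+v^*\cdot\nabla h|\le M$. Then,
  \textbf{(A1)}--\textbf{(A4)} hold with
  $\theta(s)=D\sqrt{\epsilon s/2}$ and
  \begin{equation*}
    r=\frac{2\lambda e^{-2\epsilon D}}\epsilon,\qquad a=0,\qquad
    b=\frac{\epsilon Me^{\epsilon D}}{\sqrt\lambda}.
  \end{equation*}
\end{lemma}
\begin{proof}
  By the Gibbs variational principle,
  $H_t(f)=\frac1\epsilon\log\int e^{\epsilon f}\diff\rho_t^*$ and
  $\sigma_t^f=e^{\epsilon(f-H_t(f))}\rho_t^*$. In particular,
  \begin{equation}\label{eq:ratio}
    e^{-\epsilon D}\rho_t^*\le\sigma_t^f\le e^{\epsilon D}\rho_t^*,\qquad f\in K.
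  \end{equation}
  Applying~\eqref{eq:weak} to $e^{\epsilon f}$ gives \textbf{(A1)}, with
  $\dot H_t(f)=\int\nabla f\cdot v^*_t\diff\sigma_t^f$.

  For \textbf{(A2)}, let $k(s):=H(h+sg)$ on $[0,1]$. Using
  \eqref{eq:ratio} twice and the Poincar\'e inequality,
  \begin{equation*}
    k''(s)=\epsilon\Var_{\sigma^{h+sg}}(g)\le\epsilon e^{\epsilon D}\Var_{\rho^*}(g)
    \le\frac{\epsilon e^{2\epsilon D}}\lambda I.
  \end{equation*}
  Hence, $B=k(0)-k(1)+k'(1)=\int_0^1sk''(s)\diff s\le I/r$.

  Moreover, $\epsilon B=\kl(\sigma\,\|\,\hat\sigma)$, so Pinsker's
  inequality gives $\|\sigma-\hat\sigma\|_{L^1}\le\sqrt{2\epsilon B}$
  and \textbf{(A3)}. The same bound yields
  \begin{equation*}
    R=-\int(\partial_th+v^*\cdot\nabla h)\diff(\sigma-\hat\sigma)\le M\sqrt{2\epsilon I/r},
  \end{equation*}
  which is \textbf{(A4)}.
\end{proof}

\begin{definition}[Nondegenerate Setting]\label{def:nd}
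  The setting is \emph{nondegenerate} if $\rho_t^*\ge m>0$ for all $t$,
  and one of the following holds:\\
  (i) $\F=\F_{L^2}$ and $\epsilon(1+\|v^*\|_\infty)\le m/(2D)$;\\
  (ii) $\F=\F_{\kl}$, $\epsilon\le1/(2D)$, and every $\rho_t^*$
  satisfies a Poincar\'e inequality with constant $\lambda$.\oprocend
\end{definition}

In the rest of this section, $c$ and $C$ are positive constants that
depend only on $\Omega$, $m$ and $\lambda$. In the nondegenerate
setting, the previous lemmas and their proofs give $r\ge c/\epsilon$,
$\theta(s)\le C\sqrt{\epsilon s}$, $a\le1/\pi$ and, for $f\in K$,
\begin{equation}\label{eq:sigma}
  m/2\le\sigma_t^f\le2\rho_t^*,\qquad\|\sigma_t^f-\rho_t^*\|_{L^1}\le C\epsilon.
\end{equation}
By Lemma~\ref{le:length}, we can then take
\begin{equation}\label{eq:Phi}
  \Phi(s)=As^{1+1/d}+s/r,\qquad A:=2C_0\kappa^{-5}.
\end{equation}

\begin{lemma}\label{le:beta}
  For $\Phi$ as in~\eqref{eq:Phi}, the function $\beta$ of
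  Theorem~\ref{th:main} satisfies
  $\beta(t)\le E_0e^{-qr(t-T_0)_+/2}$, where
  $T_0:=\frac{2(d+1)}q(A^dE_0)^{1/(d+1)}$.
\end{lemma}
\begin{proof}
  We may assume $E_0>0$. The function $s(t):=\Phi^{-1}(\beta(t))$ is
  nonincreasing and, while it is positive, solves
  $\Phi'(s)\dot s=-\frac q2s$. That is,
  \begin{equation*}
    \frac{\mathrm d}{\mathrm dt}\Big((d+1)As^{1/d}+\frac1r\log s\Big)=-\frac q2.
  \end{equation*}
  From $As(0)^{1+1/d}\le E_0$ we get $(d+1)As(0)^{1/d}\le qT_0/2$.
  Therefore, $s(t)\le s(0)e^{-qr(t-T_0)_+/2}$. Since $\Phi(s)/s$ is
  nondecreasing, $\beta(t)/E_0\le s(t)/s(0)$.
\end{proof}

\begin{theorem}\label{th:gain}
  In the nondegenerate setting, consider any solution
  of~\eqref{eq:loop} with $\Delta_t\le\delta^2$ for a.e.~$t$. Let
  $w_0:=W_1(\rho_0,\rho_0^*)$ and
  $\Gamma:=\epsilon\delta+\delta^{2+2/d}$. Then, there is
  $T_0\le Cw_0^{1/(d+1)}$ such that, for all $t\ge0$,
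  \begin{equation}\label{eq:point}
  \begin{aligned}
    W_1(\rho_t,\rho_t^*)\le{}&C(w_0+\sqrt{\epsilon w_0})\,e^{-c(t-T_0)_+/\epsilon}\\
    &+C\big(\Gamma+\sqrt\epsilon\,\delta^{1+1/d}\big).
  \end{aligned}
  \end{equation}
  Moreover, for every window length $T\ge\epsilon+\delta^{2/d}$,
  \begin{equation}\label{eq:rms}
    \limsup_{t\to\infty}\Big(\frac1T\int_t^{t+T}\!W_1(\rho_\tau,\rho_\tau^*)^2\diff\tau\Big)^{1/2}\le C\,\Gamma.
  \end{equation}
\end{theorem}
\begin{proof}
  We apply Theorem~\ref{th:main} with $h=0$, $L_0=0$, $p=0$
  and~\eqref{eq:Phi}. Then, $b=0$, $E_*=\infty$, $q\ge\frac12$, and
  $E_0\le w_0$ by~\eqref{eq:V}. Also,
  $\bar E\le C\delta^2(\epsilon+\delta^{2/d})$. As $\epsilon\le C$, this
  implies $\bar E\le C\Gamma$ and
  $\theta(\bar E)\le C(\epsilon\delta+\sqrt\epsilon\,\delta^{1+1/d})$.
  Now, \eqref{eq:point} follows from~\eqref{eq:iss} and
  Lemma~\ref{le:beta}.

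  The bound~\eqref{eq:iss} also gives
  $W_1(\rho_\tau,\rho_\tau^*)\le z_t+C\epsilon\sqrt{I_\tau}$ for
  $\tau\ge t$. As $t\to\infty$, $z_t$ tends to
  $\bar E\le C\delta^2T$, so the limit of the right-hand side
  of~\eqref{eq:avg} is at most $C\delta^2$. Hence, the left-hand side
  of~\eqref{eq:rms} is at most $\bar E+C\epsilon\delta\le C\Gamma$.
\end{proof}

The gain $\Gamma$ cannot be reduced, whatever the static target.

\begin{proposition}\label{prop:lower}
  In the nondegenerate setting, let $\rho^*$ be static, $v^*=0$, and
  $\delta\in(0,1]$. There exist a disturbance with $|v|\le1$ and a
  stationary solution $\rho$ of~\eqref{eq:loop} such that
  $\Delta\le\delta^2$ and
  $W_1(\rho,\rho^*)\ge c\,(\epsilon\delta+\delta^{2+2/d})$.
\end{proposition}
\begin{proof}
  If $f\in K$ is a Kantorovich potential from a density $\rho$ to
  $\sigma^f$, then Lemma~\ref{le:dual} shows that $\rho$ is a
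  stationary solution with $\phi=f$ and $v=\nabla f$. Its mismatch is
  $\Delta=\int|\nabla f|^2\diff\rho$. We give one such pair for each
  term of the bound, and the one with the larger error proves the claim.

  \emph{First term:} Let $u\in K$ be the first coordinate minus its
  mean, $f:=\delta u$ and $\rho:=\sigma^f$. Then, $\Delta=\delta^2$ and
  $W_1(\rho,\rho^*)\ge\int u\diff(\sigma^f-\rho^*)$. For $\F_{L^2}$,
  this integral is $\epsilon\delta\|u\|_{L^2}^2$. For $\F_{\kl}$, it is
  $\epsilon\int_0^\delta\Var_{\sigma^{su}}(u)\diff s$, which is at least
  $\frac m2\epsilon\delta\|u\|_{L^2}^2$ by~\eqref{eq:sigma}.

  \emph{Second term:} Fix a cube in $\Omega$, and split it into $n^d$
  equal cubes, with $n:=\lceil(2/\delta^2)^{1/d}\rceil$. One of them has
  $\rho^*$-mass at most $\delta^2/2$. Its inscribed ball $U$ has center
  $x_0$ and radius $s\ge c\,\delta^{2/d}$. Let $f$ be $(s-|x-x_0|)_+$
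  minus its mean. Let $P(y):=(x_0+y)/2$ on $U$ and $P(y):=y$ elsewhere,
  and consider the density $\rho:=P_\#\sigma^f$. Since
  $f(P(y))-f(y)=|P(y)-y|$, the coupling induced by $P$ is optimal and
  $f$ is a Kantorovich potential. By~\eqref{eq:sigma},
  $\Delta=\rho(U)=\sigma^f(U)\le\delta^2$. By~\eqref{eq:V}
  and~\eqref{eq:sigma},
  \begin{equation*}
    W_1(\rho,\rho^*)\ge\frac12\int_U|y-x_0|\diff\sigma^f\ge c\,s^{d+1},
  \end{equation*}
  which is at least $c\,\delta^{2+2/d}$.
\end{proof}

\begin{remark}[Pointwise gain and rate]\label{re:gap}
  The extra term in~\eqref{eq:point} is at most $\Gamma$ unless
  $\delta^{2+2/d}<\epsilon<\delta^{2/d}$, so the pointwise gain is also
  optimal outside this range. Inside it, the gain is smaller than that
  of~\eqref{eq:source} by a factor $O(\delta^{1/d})$, but we do not know
  whether it is optimal. The order $1/\epsilon$ of the rate cannot be
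  improved in general. Indeed, for $\F_{\kl}$, $v=0$ and the uniform
  target on $[0,1]^d$, the density
  $1+\eta e^{-\pi^2t/\epsilon}\cos(\pi x_1)$ solves~\eqref{eq:loop} for
  small $\eta$.\oprocend
\end{remark}

\section{Tracking Lag for Regular Motions}
So far, the whole mismatch has been treated as an input. We now show
that the feedback rejects it when it is regular, up to a speed
threshold.

Let the target and the disturbance be independent of $\epsilon$. We say
that the motion is \emph{regular} if there is
$h\in C^1([0,\infty)\times\Omega)$, with $\int h_t\diff x=0$, such that
\begin{equation}\label{eq:poisson}
  \partial_t\rho^*=-\nabla\cdot\big(\rho^*(v-\nabla h)\big)
\end{equation}
in the sense of~\eqref{eq:weak}, and $v$, $\nabla h$, $\partial_th$ are
bounded and Lipschitz in space, uniformly in time. For smooth data,
\eqref{eq:poisson} is a weighted Poisson equation for $h_t$ with a
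Neumann boundary condition. The field $-\nabla h$ is the command that
would keep the swarm exactly on target, so we call
$S:=\sup|\nabla h|$ the \emph{required speed}. Let $L$ be given
by~\eqref{eq:input} with $L_0:=\sup_t\Lip(v_t)$, and define
\begin{equation*}
  \Lambda_t:=
  \begin{cases}
    \max_{f\in K}\int fh_t\diff x,&\text{if }\F=\F_{L^2},\\
    \max_{f\in K}\Cov_{\rho_t^*}(f,h_t),&\text{if }\F=\F_{\kl}.
  \end{cases}
\end{equation*}

\begin{theorem}\label{th:lag}
  Consider a regular motion with $\rho_t^*\ge m>0$ for all $t$, and let
  $\F$ be $\F_{L^2}$ or $\F_{\kl}$. In the second case, assume that
  every $\rho_t^*$ satisfies a Poincar\'e inequality with constant
  $\lambda$. Then, the following holds, with constants that are
  independent of $\epsilon$ and of the solution.

  (i) If $S<1$, there are $w_*,\epsilon_*,T_*,C>0$ such that every
  solution of~\eqref{eq:loop} with $\epsilon\le\epsilon_*$ and
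  $W_1(\rho_0,\rho_0^*)\le w_*$ satisfies
  \begin{equation}\label{eq:lag}
    \big|W_1(\rho_t,\rho_t^*)-\epsilon\Lambda_t\big|\le C\epsilon^{3/2},\qquad t\ge T_*.
  \end{equation}
  If, in addition, $LD<(1-S)^2$, this holds for every $\rho_0$.

  (ii) If $|\nabla h|>1$ somewhere in $Q\times\Omega$, where
  $Q=[t_1,t_2]$ and $t_1<t_2$, there are $c,\epsilon_*>0$ such that
  every solution with $\epsilon\le\epsilon_*$ satisfies
  $\max_{t\in Q}W_1(\rho_t,\rho_t^*)\ge c$.
\end{theorem}

\begin{proof}
  The closed loop depends on the curve $\rho^*_t$, and not on the
  velocity chosen to represent it. Thus, we can take
  $v^*:=v-\nabla h$. This field is bounded, so the setting is
  nondegenerate for small $\epsilon$.

  \emph{Part (i):} We use $h$ as the reference, with $\kappa:=1-S$.
  Then, $\xi_t(x,y)=v_t(x)-v_t(y)$, and hence $\delta_t=0$.
  Lemmas~\ref{le:l2} and~\ref{le:kl} give $a,b\le C\epsilon$. Take
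  $\ell$ from Lemma~\ref{le:length} and $\Phi$ from~\eqref{eq:Phi}. If
  $LD<\kappa^2$, then~\eqref{eq:p} holds with $p:=LD/\kappa^2$ and
  $s_*:=\infty$. Otherwise, it holds with $p:=\frac12$ and
  $s_*:=(\kappa^5/(2LC_0))^d$. In both cases, $E_*>0$ is independent of
  $\epsilon$, and $q\ge(1-p)/2$ for small $\epsilon$. Let
  $w_*:=\min\{D,E_*/4\}$. In the first case $w_*=D$, which does not
  restrict $\rho_0$.

  From~\eqref{eq:V}, \eqref{eq:sigma} and
  $H_0(h_0)\le\int h_0\diff\hat\sigma_0$, we get
  \begin{equation*}
    E_0\le W_1(\rho_0,\rho_0^*)+\int h_0\diff(\hat\sigma_0-\rho_0)\le2w_*+C\epsilon.
  \end{equation*}
  With $\delta:=b$, we also have $\bar E\le C\epsilon^2$. For small
  $\epsilon$, both quantities are below $E_*$, and
  Theorem~\ref{th:main} applies. The delay $T_0$ of Lemma~\ref{le:beta}
  has an upper bound independent of $\epsilon$; let $T_*$ exceed it by
  one. For $t\ge T_*$, we have $\beta(t)\le Ce^{-c/\epsilon}$, so that
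  $z_t\le C\epsilon^2$. By~\eqref{eq:iss},
  \begin{equation*}
    W_1(\rho_t,\hat\sigma_t)\le C\epsilon^{3/2}.
  \end{equation*}
  For $\F_{L^2}$, $\hat\sigma_t-\rho_t^*=\epsilon h_t$. For $\F_{\kl}$,
  expanding the exponential gives
  $\hat\sigma_t-\rho_t^*=\epsilon(h_t-\int h_t\diff\rho_t^*)\rho_t^*+O(\epsilon^2)$
  in $L^1$, uniformly in $t$. By duality,
  $W_1(\hat\sigma_t,\rho_t^*)=\epsilon\Lambda_t+O(\epsilon^2)$ in both
  cases, and~\eqref{eq:lag} follows.

  \emph{Part (ii):} If the claim fails, there are $\epsilon_n\to0$ and
  solutions $\rho^n$, with potentials $\phi^n$ and intermediate states
  $\sigma^n$, such that $W_1(\rho^n_t,\rho_t^*)\to0$ uniformly on $Q$.
  Fix $\zeta\in C^\infty(\real^d)$ and $[s,t]\subseteq Q$. We subtract
  the identities~\eqref{eq:weak} for $\rho^n$ and $\rho^*$. As $\zeta$
  and $\nabla\zeta\cdot v_\tau$ are uniformly Lipschitz on $\Omega$, we
  obtain
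  \begin{equation*}
    \int_s^t\!\!\int\nabla\zeta\cdot\nabla\phi^n\diff\rho^n_\tau\diff\tau\to
    \int_s^t\!\!\int\nabla\zeta\cdot\nabla h\diff\rho^*_\tau\diff\tau.
  \end{equation*}
  Although $\nabla\phi^n$ may be discontinuous, Lemma~\ref{le:rays}
  and~\eqref{eq:V} give
  \begin{equation*}
    \Big|\int\nabla\zeta\cdot\nabla\phi^n\diff(\rho^n_\tau-\sigma^n_\tau)\Big|
    \le\Lip(\nabla\zeta)\,W_1(\rho^n_\tau,\rho^*_\tau).
  \end{equation*}
  By this bound and~\eqref{eq:sigma}, we can replace $\rho^n_\tau$ by
  $\rho^*_\tau$ on the left-hand side of the previous limit.

  Along a subsequence, $\phi^n$ and $\nabla\phi^n$ converge weakly-$*$
  in $L^\infty(Q\times\Omega)$ to some $\phi^\infty$ and
  $\nabla\phi^\infty$, with $|\nabla\phi^\infty|\le1$. Since $s,t$ are
  arbitrary, we conclude that, for a.e.~$\tau\in Q$,
  \begin{equation*}
    \int\nabla\zeta\cdot\nabla(\phi_\tau^\infty-h_\tau)\diff\rho_\tau^*=0.
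  \end{equation*}
  By using a countable family of functions $\zeta$ that is dense in
  $C^1$, the exceptional times can be taken independent of $\zeta$. The
  identity then extends to Lipschitz $\zeta$ by mollification. Taking
  $\zeta=\phi_\tau^\infty-h_\tau$ gives $\nabla h=\nabla\phi^\infty$
  a.e. By continuity, $|\nabla h|\le1$ on $Q\times\Omega$, a
  contradiction.
\end{proof}

\begin{remark}[Slow motions]
  Let $v=0$. Replacing $\rho_t^*$ by $\rho^*_{\omega t}$ makes $S$ and
  $L$ of size $O(\omega)$ as $\omega\to0$. Hence, every motion in
  Theorem~\ref{th:lag}, once slowed down by a factor independent of
  $\epsilon$, is tracked from all initial densities with a lag
  $O(\epsilon)$. This order is exact at the times where $h_t\not\equiv0$,
  since then $\Lambda_t>0$.\oprocend
\end{remark}

\begin{remark}[Targets without a lower bound]
  For $\F_{\kl}$ and $\epsilon\le1/(2D)$, part of the improvement needs
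  only the Poincar\'e inequality. Take $\ell\equiv D$ and
  $\Phi(s)=Cs$, so that $\beta(t)\le E_0e^{-ct}$ and
  $\bar E\le C\delta^2$. The proof of~\eqref{eq:rms} then gives the
  root-mean-square gain $C(\delta^2+\epsilon\delta)$ for $T\ge1$. For a
  regular motion with $S<1$ and $LD<(1-S)^2$, the proof of
  Theorem~\ref{th:lag}(i), with~\eqref{eq:ratio} in place
  of~\eqref{eq:sigma}, gives~\eqref{eq:lag} for small $\epsilon$, every
  $\rho_0$, and $t\ge C\log(1/\epsilon)$. For example, if $v=0$ and a
  compactly supported target is translated inside $\Omega$, then $S$ is
  its maximal speed and $L$ is its maximal acceleration.\oprocend
\end{remark}

\section{Conclusions}
We have sharpened the stability theorem of~\cite{PHM} without changing
the controller. For nondegenerate targets, bounding the transport rays
by the dissipation gives the optimal root-mean-square gain and, after a
bounded delay, a decay rate of order $1/\epsilon$. Comparing the
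feedback with a reference potential shows that regular motions below
unit speed cause a lag of only $O(\epsilon)$, locally in the initial
error, and globally when they are slow enough. We leave open the
optimal pointwise gain in the range of Remark~\ref{re:gap}, the
validity of Theorem~\ref{th:lag}(i) for all initial densities whenever
$S<1$, and the critical case $S=1$.

\end{document}
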